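# The Second Order Tail of GARCH(1,1) and the Choice of Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal threshold selection for heavy tailed data rests on a second order condition on the tail. The condition is routinely imposed on financial returns without having been verified for their standard model. We give a necessary and sufficient criterion for GARCH(1,1) with tail index $\alpha$, when the innovations have a smooth density and more than $\alpha+2$ moments. The condition holds exactly when the Mellin transform of the tail has no non-real pole in a certain strip. The second order index is then 2, with an explicit negative coefficient. Otherwise the second order term oscillates in $\log x$.

Both cases occur with normal innovations. The condition holds if the ARCH coefficient is at most $1/\max(2,\alpha+1)$. For each fixed GARCH coefficient below one, it fails once the ARCH coefficient is small enough, in which case $\alpha$ is large. It can also be destroyed by an arbitrarily rare contamination that hardly changes $\alpha$. Where the criterion is met, a subsample bootstrap of blocks consistently estimates the optimal threshold of the Hill estimator, while resampling single observations does not.

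## 1 Introduction

Value-at-risk at very small probabilities is computed by fitting a Pareto tail to the returns above a threshold. The accuracy of the result depends on how fast the true tail approaches the Pareto shape. The usual description of this approach is

$$\bar F(x)=P\{X>x\}=ax^{-\alpha}\left[1+bx^{-\beta}+o(x^{-\beta})\right],\qquad \beta>0,\ b\ne0. \tag{1}$$

Starting from (1) and an idea of Hall (1990), Danielsson and de Vries (1998) estimate the optimal threshold by a subsample bootstrap of a control variate. See also Danielsson, de Haan, Peng and de Vries (2001) and the survey by Belzile and Davison (2026). The theory of Danielsson and de Vries is for independent data, but their applications are to returns, and they test the method on GARCH processes. For these processes their table leaves the true $\beta/\alpha$ and the optimal number of order statistics blank.

To our knowledge it is still unknown whether such values exist. The first order term in (1) follows from Kesten (1973) and Goldie (1991); see de Haan, Resnick, Rootzén and de Vries (1989) and Mikosch and Stărică (2000). Goldie also bounds the remainder by a small power of $x$, after subtracting a contour integral around possible complex roots of the moment equation. Buraczewski, Damek and Przebinda (2015) give related bounds. These results do not identify the second term. Baek, Pipiras, Wendt and Abry (2009) prove an integrated second order relation which points to $\beta=2$. Statistical work therefore either takes the bias to be negligible, as in Drees (2000, 2003) and Kulik, Soulier and Wintenberger (2019), or assumes the second order condition, as in de Haan, Mercadier and Zhou (2016).

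This paper identifies the second term for GARCH(1,1), under the smoothness and moment conditions of Assumption 1 below. Two mechanisms compete. The intercept in the volatility equation produces a correction of order $x^{-2}$. In addition, volatility reaches high levels by a sequence of multiplications. If these are of similar size, some levels are favored over others and the tail oscillates. The second order condition holds precisely when the oscillations are of smaller order than $x^{-2}$.

The main work is to decide which mechanism wins. A monotonicity condition on the innovations rules out the oscillations. With normal innovations it covers, for example, all models with ARCH coefficient at most $0.1$ and $\alpha\le11$. In the other direction, we prove that the oscillations win in every normal GARCH(1,1) whose ARCH coefficient is small enough, given the GARCH coefficient. Thus (1) is false even for some normal ARCH(1) processes. Mellin transforms and complex exponents are familiar from the physics of random recursions; see de Calan, Luck, Nieuwenhuizen and Petritis (1985) and Jögi, Sornette and Blank (1998). The difficulty here is to show that the oscillations have a non-zero amplitude, since the amplitude depends on the unknown stationary law.

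We then return to the threshold. Volatility clusters inflate the variance of the Hill estimator and that of the control variate by exactly the same factor. When (1) holds, the method of Danielsson and de Vries therefore carries over to GARCH, provided blocks are resampled. Since $\beta$ is known, their second bootstrap is not needed.

## 2 Theory

Subsection 2.1 sets out the model, and subsection 2.2 gives the expansion and the criterion. Subsections 2.3 and 2.4 show that both cases occur. The longer proofs are in Appendix A.

### 2.1 Regular Variation and the GARCH Process

Let $Z_t$ be i.i.d., let $\omega,\lambda>0$ and $\delta\ge0$, and consider

$$X_t=\sigma_tZ_t,\qquad \sigma_{t+1}^2=\omega+\lambda X_t^2+\delta\sigma_t^2=\omega+A_t\sigma_t^2,\qquad A_t=\delta+\lambda Z_t^2 .$$

We call $\lambda$ the ARCH coefficient and $\delta$ the GARCH coefficient. The letter $C$ denotes constants that may change from line to line.

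**Assumption 1** *There is an $\alpha>0$ with $EA^{\alpha/2}=1$. The innovations have a density $f_Z$ which is positive near zero and four times continuously differentiable away from zero. For some $\eta>0$,*
$$|u^jf_Z^{(j)}(u)|\le C(1+|u|)^{-\alpha-3-\eta},\qquad j=0,\dots,4 .$$

For normal innovations this is just the stationarity condition $E\log A<0$. Put

$$\kappa=\alpha/2,\qquad \varphi(\zeta)=EA^\zeta,\qquad \chi(\zeta)=E[Z^{2\zeta};Z>0].$$

By convexity, $\varphi<1$ on $(0,\kappa)$, $\varphi>1$ to the right of $\kappa$, and $\varphi'(\kappa)>0$. We consider the stationary solution. Its squared volatility is distributed as $R=\omega(1+A_1+A_1A_2+\cdots)$, which has finite moments of all orders below $\kappa$. Moreover $R-\omega$ is distributed as $AR$, with independent factors.

We use the general form of the second order condition, due to de Haan and Stadtmüller (1996). It is implied by (1).

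**Definition 1** *The second order condition holds with index $\beta\ge0$ if, for some function $\Delta(t)\to0$ of eventually constant sign and all $x>0$,*
$$\lim_{t\to\infty}\frac{x^\alpha\bar F(tx)/\bar F(t)-1}{\Delta(t)}=\frac{1-x^{-\beta}}{\beta}.$$
*For $\beta=0$ the limit is read as $\log x$.*

### 2.2 The Second Order Expansion

Define
$$g(\zeta)=E\left[R^\zeta-(R-\omega)^\zeta\right].$$
For $0<\operatorname{Re}\zeta<\kappa$ we have $g(\zeta)=(1-\varphi(\zeta))ER^\zeta$. Hence the Mellin transform of the tail is

$$T(\zeta)=\int_0^\infty v^{\zeta-1}\bar F(\sqrt v)\,dv=\frac{\chi(\zeta)\,g(\zeta)}{\zeta\,(1-\varphi(\zeta))}. \tag{2}$$

The expectation defining $g$ exists for $0<\operatorname{Re}\zeta<\kappa+1$, so (2) continues $T$ past $\kappa$.

**Theorem 1** *Under Assumption 1, $T$ extends meromorphically to a neighborhood of the strip $0<\operatorname{Re}\zeta\le\kappa+1$. Its poles in the strip are $\kappa$, $\kappa+1$, and a finite, possibly empty, set of non-real points $\zeta_j$. These satisfy $\operatorname{Re}\zeta_j>\kappa$ and $\varphi(\zeta_j)=1$. There are non-zero polynomials $P_j$ and an $\epsilon>0$ such that*

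$$\bar F(x)=ax^{-\alpha}\Big[1+bx^{-2}+\sum_jx^{-(2\zeta_j-\alpha)}P_j(\log x)+O(x^{-2-\epsilon})\Big], \tag{3}$$

*where*

$$a=\frac{\chi(\kappa)g(\kappa)}{\kappa\varphi'(\kappa)}>0,\qquad b=-\frac{\kappa\,\omega\,\chi(\kappa+1)}{\chi(\kappa)\,(\varphi(\kappa+1)-1)}<0. \tag{4}$$

*The density has the expansion obtained by differentiating (3) term by term.*

For standard normal innovations, $b=-\omega\alpha(\alpha+1)/[2(EA^{\alpha/2+1}-1)]$.

**Definition 2** *The poles $\zeta_j$ are called resonances. If there are any, we put $\beta_*=2\min_j\operatorname{Re}\zeta_j-\alpha\in(0,2]$.*

By (2), a non-real root of $\varphi(\zeta)=1$ with $\kappa<\operatorname{Re}\zeta<\kappa+1$ is a resonance whenever $\chi(\zeta)g(\zeta)\ne0$.

**Theorem 2** *Under Assumption 1, the second order condition holds if and only if there is no resonance. In that case (1) holds with $\beta=2$ and with $a,b$ as in (4).*

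**Proof.** Without resonances, (3) is (1). Suppose there is a resonance, and let $r(u)=\log(e^{\alpha u}\bar F(e^u)/a)$. By (3),
$$r(u)=e^{-\beta_*u}u^d\,(Q(u)+o(1))$$
for an integer $d\ge0$ and a non-constant real trigonometric sum $Q$. The difference $r(u+1)-r(u)$ has the same form, with $Q_1(u)=e^{-\beta_*}Q(u+1)-Q(u)$ in place of $Q$. This sum is also non-constant, because $e^{-\beta_*}<1$.

Definition 1 would imply, for all $v>0$,
$$\frac{r(u+v+1)-r(u+v)}{r(u+1)-r(u)}\to e^{-\beta v}.$$
Choose $u_0$ with $Q_1(u_0)\ne0$. By almost periodicity there are $u_n\to\infty$ with $Q_1(u_n+\cdot)\to Q_1(u_0+\cdot)$. It follows that $Q_1(u_0+v)=Q_1(u_0)e^{(\beta_*-\beta)v}$ for all $v>0$. This contradicts the linear independence of distinct exponentials. ∎

### 2.3 When the Second Order Condition Holds

The next condition can be checked without knowing the stationary law. Its proof combines the Wiener–Hopf factorization with a hazard rate argument, of the kind used for renewal sequences by Berenhaut and Lund (2001).

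**Theorem 3** *Let Assumption 1 hold. If $t\,E[A^\kappa;A>t]$ is non-increasing for $t\ge1$, then there is no resonance.*

**Proof.** Let $S_n$ be a random walk whose step $U$ has the law $E[A^\kappa;\log A\in du]$. Then $Ee^{wU}=\varphi(\kappa+w)$ and $EU>0$. Let $H$ be the first positive value of the walk. Decomposing at the last step gives

$$P\{H>u\}=\int_{(-\infty,0]}P\{U>u-v\}\,\Lambda(dv),\qquad u\ge0, \tag{5}$$

where $\Lambda(dv)=\sum_{n\ge0}P\{S_1,\dots,S_n\le0,\ S_n\in dv\}$. This measure is finite because the drift is positive. In particular $Ee^H<\infty$.

The Wiener–Hopf factorization (Feller 1971, XII.3) gives, for $0\le\operatorname{Re}w\le1$,

$$1-\varphi(\kappa+w)=(1-Ee^{wH})(1-\varphi_-(w)). \tag{6}$$

Here $\varphi_-$ is the transform of the descending ladder height. That law lives on $(-\infty,0]$ and has mass less than one, so the second factor does not vanish.

By hypothesis $e^uP\{U>u\}$ is non-increasing for $u\ge0$. By (5), so is $h(u)=e^{xu}P\{H>u\}$ for each $x\in[0,1]$. The function $h$ is continuous and falls from one to zero. For $w=x+iy$ with $y\neq0$,
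$$\operatorname{Im}\frac{Ee^{wH}-1}{w}=\int_0^\infty h(u)\sin(yu)\,du=\frac1y\int_0^\infty(1-\cos yu)\,d(-h(u))\ne0 .$$
Thus $\varphi(\kappa+w)\ne1$. ∎

**Corollary 1** *Let the innovations be standard normal, with $E\log A<0$. Then (1) holds with $\beta=2$ in each of the following cases.*

*(i) $\int_0^\infty(1+v)^{(\alpha-1)/2}e^{-v/(2\lambda)}\,dv\le1$. This is true in particular if $\lambda\le1/\max(2,\alpha+1)$.*

*(ii) $\delta=0$ and $2\le\alpha\le14$.*

The integral in (i) increases with $\lambda$ and with $\alpha$. At $(\lambda,\alpha)=(0.2,5)$, $(0.1,11)$ and $(0.05,25)$ its values are about $0.85$, $0.70$ and $0.84$. Each of these points therefore gives a rectangle of models satisfying (1).

Student-t innovations can be treated even when the moment requirement in Assumption 1 fails.

**Theorem 4** *Let the innovations be Student-t with $\nu>2$ degrees of freedom, scaled to unit variance. Suppose that $E\log A<0$ and $\lambda(\nu-2)\le\delta$. Then $\alpha<\nu$ and the second order condition holds. If $\nu\ge\alpha+2$, then $\beta=2$. If $\nu<\alpha+2$, then*
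$$\beta=\min(2,\ 2\zeta_0-\alpha)>\nu-\alpha,$$
*where $\zeta_0$ is the unique point of $(\nu/2,\nu/2+1)$ at which the meromorphic continuation of $\varphi$ equals one.*

One might expect the innovations to contribute a term of order $x^{-\nu}$ to the tail when $\nu<\alpha+2$. They do not, because the poles of $\chi$ and $\varphi$ at $\nu/2$ cancel in (2).

### 2.4 When the Second Order Condition Fails

**Theorem 5** *Let the innovations be standard normal. For each $\delta\in[0,1)$ there are $\lambda_0>0$ and $C$ such that, for all $0<\lambda<\lambda_0$ and all $\omega>0$, there is a resonance and $\beta_*\le C\lambda$. In particular, the second order condition fails for every index $\beta\ge0$.*

The reason is as follows. For small $\lambda$, the cheapest way for the squared volatility to become large is to grow by a fixed factor $c$ in each period. This yields roots of $\varphi=1$ close to $\kappa+2\pi ik/\log c$. The values of $g$ at these roots are, approximately and up to a common factor, Fourier coefficients of the position of $\log R$ modulo $\log c$, under a weighted law. We show that the optimal paths reach only a countable compact set of positions. The weighted law is thus far from uniform, and one of its Fourier coefficients is non-zero.

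In Theorem 5 the tail index is of order $1/\lambda$. The next result shows that failure is not confined to large $\alpha$.

**Theorem 6** *Take any model satisfying Assumption 1, and any $\epsilon>0$. There are $L>1$ and $0<\pi_0<\epsilon$ with the following property. If each innovation is multiplied by $\sqrt L$ with probability $\pi_0$, independently, then Assumption 1 still holds, the tail index changes by less than $\epsilon$, and there is a resonance with $\beta_*<\epsilon$.*

## 3 Estimation

### 3.1 Optimal Choice of $s_n$

Let $u_k(s)$ be the average of $(\log(X_t/s))^k$ over those $X_1,\dots,X_n$ that exceed $s$. The Hill estimator, the second moment ratio estimator and the control variate of Danielsson and de Vries (1998) are
$$w_1=u_1,\qquad w_2=\frac{u_2}{2u_1},\qquad z=w_2-w_1 .$$
We write $\bar w_1(s)$, $\bar w_2(s)$ and $\bar z(s)$ for the same expressions with conditional expectations in place of averages. With $Z^+=\max(Z,0)$, define

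$$D=1+\frac{2}{\chi(\kappa)}\sum_{t\ge1}E\min\left\{(Z_0^+)^\alpha,\ (Z_t^+)^\alpha(A_0\cdots A_{t-1})^\kappa\right\}.$$

Drees (2000) found this type of variance factor for the Hill estimator. The point of the next theorem is that the control variate has the same one.

**Theorem 7** *Under Assumption 1, $1<D<\infty$. Suppose that $s_n\ge n^\epsilon$ and $n\bar F(s_n)\ge n^\epsilon$ for some $\epsilon>0$. Then both*
$$\sqrt{n\bar F(s_n)}\,\big(w_1(s_n)-\bar w_1(s_n)\big)\quad\text{and}\quad\sqrt{n\bar F(s_n)}\,\big(z(s_n)-\bar z(s_n)\big)$$
*converge in distribution to $N(0,D/\alpha^2)$.*

Accordingly, the asymptotic mean squared error of the Hill estimator is defined as
$$\operatorname{AMSE}_n(s)=\frac{Ds^\alpha}{\alpha^2an}+\Big(\bar w_1(s)-\frac1\alpha\Big)^2 .$$

**Corollary 2** *Let Assumption 1 hold.*

*(i) If there is no resonance, then*
$$\bar w_1(s)-\frac1\alpha\sim-\frac{2b\,s^{-2}}{\alpha(\alpha+2)},\qquad \bar z(s)\sim\frac{4b\,s^{-2}}{\alpha(\alpha+2)^2}.$$
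*Among sequences $s_n\to\infty$, the AMSE is asymptotically minimal if and only if $s_n\sim\bar s_n$, where*
$$\bar s_n=\left[\frac{16ab^2n}{\alpha(\alpha+2)^2D}\right]^{1/(\alpha+4)} .$$

*(ii) If there is a resonance and $\beta_*<2$, then the bias $\bar w_1(s)-1/\alpha$ changes sign at arbitrarily large $s$. For every $s_n\to\infty$ there is an $s_n'\to\infty$ with $\operatorname{AMSE}_n(s_n')/\operatorname{AMSE}_n(s_n)\to0$. Thus no optimal sequence exists.*

In case (i) the best rate of the Hill estimator is $n^{-2/(\alpha+4)}$. Since $b<0$, its bias makes the tail look heavier than it is.

### 3.2 Estimation of $s_n$

Fix $0<\vartheta<1$ and let $n_1=\lfloor n^\vartheta\rfloor$. Cut the sample into disjoint blocks of length $\ell$, as in Carlstein (1986), and discard an incomplete last block. A resample consists of $\lfloor n_1/\ell\rfloor$ blocks drawn with replacement. Let $z^*(s)$ be the control variate of the resample, set to zero if there is no exceedance. Let $E^*$ denote expectation over resamples.

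Put $N_n=\exp\sqrt{\log n}$, and let $\bar F_n$ be the empirical tail function. We search over the points $s=e^{j/\log n}$, $j=1,2,\dots$, which satisfy $s\ge N_n$ and $n_1\bar F_n(s)\ge N_n$. Let $\tilde s$ minimize $E^*[z^*(s)^2]$ over this grid, and define

$$\hat\alpha=1/w_1(\tilde s),\qquad \hat s_n=\tilde s\left[\Big(1+\frac{\hat\alpha}2\Big)^2\frac n{n_1}\right]^{1/(\hat\alpha+4)} .$$

**Theorem 8** *Let Assumption 1 and the second order condition hold. If $\ell=\lceil\log^3n\rceil$, then $\hat s_n/\bar s_n\to1$ in probability. If $\ell=1$, then $\hat s_n/\bar s_n\to D^{1/(\alpha+4)}>1$ in probability.*

**Remark 1** The procedure does not estimate $\omega$, $\lambda$, $\delta$ or the innovation law. With $\ell=1$ it finds the threshold that would be optimal for independent draws from $F$. It then retains too few exceedances, by the factor $D^{\alpha/(\alpha+4)}$.

## 4 Conclusion

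For GARCH(1,1) under Assumption 1, the second order condition is equivalent to the absence of resonances. When it holds, $\beta=2$, the optimal Hill threshold is explicit, and a single subsample bootstrap of blocks estimates it consistently. When a resonance dominates, the bias oscillates and the classical optimal threshold does not exist. Both situations arise with normal innovations.

We have not located the boundary between the two regions for normal innovations. Corollary 1 and Theorem 5 leave a range of parameters undecided, and $\lambda_0$ is not explicit. Higher order GARCH models are not covered.

## A Mathematical Derivations

**Proof of Theorem 1.** Let $\Psi(\zeta)=ER^\zeta$. Since $R\ge\omega$, this function is analytic for $\operatorname{Re}\zeta<\kappa$ and bounded on closed vertical strips in that half-plane.

For $\operatorname{Re}\zeta$ in a compact subset of $(0,\infty)$ and $0<v\le1$,
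$$|1-(1-v)^\zeta|\le C|\zeta|v,\qquad |1-(1-v)^\zeta-\zeta v|\le C|\zeta|^2v^2 .$$
This follows from Taylor's formula for $v\le1/2$ and is immediate for $v>1/2$. Take $v=\omega/R$. The first bound shows that $g$ is analytic for $0<\operatorname{Re}\zeta<\kappa+1$, and is $O(|\zeta|)$ on closed substrips. The second gives

$$g(\zeta)=\omega\zeta\,\Psi(\zeta-1)+g_2(\zeta), \tag{7}$$

where $g_2$ is analytic for $0<\operatorname{Re}\zeta<\kappa+2$ and is $O(|\zeta|^2)$ on closed substrips.

The functions $\varphi$ and $\chi$ are analytic for $0<\operatorname{Re}\zeta<\kappa+1+\eta/2$. On closed substrips, four integrations by parts give $\chi(\zeta)=O(|\zeta|^{-4})$. Since $A$ has a density, the Riemann–Lebesgue lemma gives $\varphi(\zeta)\to0$ as $|\operatorname{Im}\zeta|\to\infty$, uniformly on such strips. Each of them therefore contains finitely many roots of $\varphi=1$. For non-real $\zeta$ we have $|\varphi(\zeta)|<\varphi(\operatorname{Re}\zeta)$. Hence every root other than the simple root $\kappa$ is non-real and has real part above $\kappa$.

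Choose $0<\epsilon<\min(1,\eta/2)$ such that no root has real part in $(\kappa,\kappa+\epsilon]$ or in $(\kappa+1,\kappa+1+\epsilon]$. The formula $\Psi=g/(1-\varphi)$ continues $\Psi$ up to $\operatorname{Re}\zeta=\kappa+\epsilon$. The continuation is $O(|\zeta|)$ for large $|\operatorname{Im}\zeta|$. Its only pole is $\kappa$, with residue $-g(\kappa)/\varphi'(\kappa)$. Then (7) continues $g$ up to $\operatorname{Re}\zeta=\kappa+1+\epsilon$, with growth $O(|\zeta|^2)$ and with the single pole $\kappa+1$.

By (2), $T$ has the stated poles and is $O(|\zeta|^{-3})$. Mellin inversion gives
$$\bar F(x)=\frac1{2\pi i}\int_{\operatorname{Re}\zeta=\kappa/2}T(\zeta)x^{-2\zeta}\,d\zeta .$$
Move the line to $\operatorname{Re}\zeta=\kappa+1+\epsilon$. The new integral is $O(x^{-\alpha-2-2\epsilon})$ and may be differentiated once under the integral sign. Each pole contributes minus the residue of the integrand. A pole $\zeta_j$ contributes $x^{-2\zeta_j}$ times a non-zero polynomial in $\log x$. The pole $\kappa$ contributes $ax^{-\alpha}$. By (7), the pole $\kappa+1$ contributes
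$$\frac{\omega\chi(\kappa+1)}{1-\varphi(\kappa+1)}\,\frac{g(\kappa)}{\varphi'(\kappa)}\,x^{-\alpha-2}=ab\,x^{-\alpha-2}.\qquad∎$$

**Proof of Corollary 1.** (i) The density of $A$ is $f_A(t)\propto(t-\delta)^{-1/2}e^{-t/(2\lambda)}$ for $t>\delta$, and $\delta<1$. By differentiation, the hypothesis of Theorem 3 says that
$$\int_0^\infty(1+v)^\kappa\,\frac{f_A(t(1+v))}{f_A(t)}\,dv\le1,\qquad t\ge1.$$
The ratio of densities is at most $(1+v)^{-1/2}e^{-v/(2\lambda)}$, which gives the first claim. The integral in (i) is at most $2\lambda$ if $\alpha\le1$. If $\alpha\ge1$ and $\lambda(\alpha+1)\le1$, the bound $1+v\le e^v$ shows that it is at most one.

(ii) Here $\varphi(\zeta)=(2\lambda)^\zeta\Gamma(\zeta+\frac12)/\sqrt\pi$ and $1\le\kappa\le7$. For $\psi=\Gamma'/\Gamma$ and $\operatorname{Re}\xi>0$, Binet's formula gives
$$\Big|\psi(\xi)-\log\xi+\frac1{2\xi}\Big|\le\frac1{6|\xi|^2}.$$
Hence $\operatorname{Re}\psi(\xi)\le\log|\xi|$ when $\operatorname{Re}\xi\ge1$. The partial fraction series gives $\operatorname{Re}\psi(\xi)\ge\psi(\operatorname{Re}\xi)$.

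We first show that $\varphi(\kappa+1)=2\lambda(\kappa+\frac12)\le3$. Since $\varphi(\kappa)=1$, this is equivalent to
$$\log\frac{\Gamma(\kappa+\frac12)}{\sqrt\pi}-\kappa\log\frac{\kappa+\frac12}3\ge0 .$$
The left side vanishes at $\kappa=1$. For $\kappa\ge1$ its derivative is at least $\log3-1-2/27>0$.

Put $d=\kappa+\frac32\in[2.5,8.5]$ and $y_0=\sqrt{2.7d}$. Let $\zeta=x+iy$ with $\kappa<x\le\kappa+1$ and $y>0$. If $y\ge y_0$, the product formula for $\Gamma$ gives
$$\log|\varphi(\zeta)|\le\log3-\frac12\int_d^\infty\log\Big(1+\frac{y_0^2}{t^2}\Big)dt\le\log3-1.35+\frac{0.6075}d<0 .$$
If $y<y_0$, consider
$$\arg\varphi(\zeta)=\int_0^y\left[\log2\lambda+\operatorname{Re}\psi(x+\tfrac12+iv)\right]dv .$$
The integrand is at least $\varphi'(x)/\varphi(x)>0$ and at most $\log(3d/(d-1))+v^2/(2d^2)$. Therefore
$$0<\arg\varphi(\zeta)\le\sqrt{2.7d}\left[\log\frac{3d}{d-1}+\frac{0.45}d\right].$$
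The bound is convex in $\sqrt d$. It is below $4.7$ at $d=2.5$ and below $6.2$ at $d=8.5$, hence below $2\pi$ throughout. In both cases $\varphi(\zeta)\ne1$. ∎

**Proof of Theorem 4.** Since $E\log A<0$ and $\varphi(x)\to\infty$ as $x\uparrow\nu/2$, the root $\kappa\in(0,\nu/2)$ exists. Also $0<\delta<1$. Put $\delta'=\delta-\lambda(\nu-2)\ge0$. For $t>\delta$,
$$f_A(t)\propto(t-\delta)^{-1/2}(t-\delta')^{-(\nu+1)/2},\qquad\text{so}\qquad f_A(t)=\sum_{j\ge0}f_jt^{-1-\nu/2-j}$$
with positive summable $f_j$. Thus
$$\varphi(\zeta)=E[A^\zeta;A\le1]+\sum_j\frac{f_j}{\nu/2+j-\zeta}.$$
This continues $\varphi$ meromorphically, and the continuation tends to zero as $|\operatorname{Im}\zeta|\to\infty$ in vertical strips.

By (5), the density of $H$ is $\sum_jc_je^{-(\nu/2+j-\kappa)u}$ with positive summable $c_j$. The factorization (6) holds for small $\operatorname{Re}w$ and continues to $\operatorname{Re}w>0$, with $Ee^{wH}$ replaced by $\sum_jc_j/(\nu/2+j-\kappa-w)$. This sum is non-real when $w$ is non-real. It is strictly increasing on the real line away from its poles, and runs from $-\infty$ to $\infty$ between consecutive poles. So the only roots of $\varphi=1$ with $0<\operatorname{Re}\zeta<\nu/2+1$ are the simple roots $\kappa$ and $\zeta_0$.

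The function $\chi(\zeta)$ is a constant multiple of $(\nu-2)^\zeta\Gamma(\zeta+\frac12)\Gamma(\nu/2-\zeta)$. It has no zeros and decays exponentially along vertical lines. Its simple pole at $\nu/2$ cancels against that of $\varphi$. Hence $\chi/(1-\varphi)$ has no zeros in $0<\operatorname{Re}\zeta<\nu/2+1$, and its only poles there are $\kappa$ and $\zeta_0$.

The contour shift in the proof of Theorem 1 now applies, for small $\epsilon$ with $\kappa+\epsilon<\nu/2$. Since $g>0$ on $(0,\kappa+1)$, the first pole of $T$ after $\kappa$ is $\min(\zeta_0,\kappa+1)$. Consequently $x^\alpha\bar F(x)/a-1$ is asymptotic to a non-zero multiple of $x^{-\beta}$, or of $x^{-2}\log x$ if $\zeta_0=\kappa+1$. Either form gives Definition 1 with the stated index. ∎

For Theorem 5 we need two lemmas. Fix $\delta\in[0,1)$; constants may depend on $\delta$. A change of $\omega$ only rescales $X$, so we take $\omega=1-\delta$. Then $R\ge1$. Let $c>1$ be the solution of $\log c=1-\delta/c$.

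A *path* is a finite sequence $x_0=1$, $x_j=\omega+(\delta+v_j)x_{j-1}$, with $v_j\ge0$. Its *cost* is $\sum_jv_j/c$. Let $I(x)$ be the infimum of the costs of the paths that end at or above $x$, and put
$$J(x)=\log x-I(x),\qquad J_*=\sup_{x\ge1}J(x).$$
Taking all multipliers $\delta+v_j$ equal to $c$ shows that $I(x)\le\log x+\log c$ for $x\ge1$.

**Lemma 1** *We have $0<J_*<\infty$, and the following hold.*

*(i) There is a bounded sequence $(v_j)$ whose path satisfies $\log x_n-\sum_{j\le n}v_j/c\ge J_*-Cc^{-n/2}$ for all $n\ge1$.*

*(ii) There are $\gamma>0$ and a closed arc $\mathcal A$ of positive length in $\mathbb R/(\log c)\mathbb Z$ such that*
$$J(x)\le J_*-\frac\gamma{1+\log x}\qquad\text{whenever } x\ge1 \text{ and } \log x\in\mathcal A .$$

**Proof.** *Step 1: a normal form.* Putting two consecutive multipliers in increasing order leaves the cost unchanged and does not lower the endpoint. We may therefore sort them. If the second multiplier is below one, then
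$$x_2=1+v_2+(\delta+v_2)v_1\le1+v_1+v_2,$$
and the first two steps can be replaced by a single step at no greater cost. Repeating this, we may restrict attention to paths that first move to some $u\ge1$ and then use multipliers $B_1,\dots,B_n\ge1$, where $n\ge0$.

Put
$$\Pi_j=B_1\cdots B_j,\qquad W_n=u+\omega\sum_{j=1}^n\Pi_j^{-1},\qquad \iota(B)=\frac Bc-1-\log\frac Bc\ \ge0 .$$
The endpoint of such a path is $\Pi_nW_n$. By the definition of $c$, its logarithm minus the cost equals
$$\log W_n-\frac{u-1}c-\sum_{j\le n}\iota(B_j).$$
For infinite sequences with $\Sigma=\sum_j\iota(B_j)<\infty$, let $W=\lim W_n$ and
$$G(u,B)=\log W-\frac{u-1}c-\Sigma .$$
Extending a finite path by multipliers $c$ increases its value, and every value of $G$ is a limit of values of finite paths. So $J_*=\sup G$. The choice $u=1$, $B_j=c$ gives $J_*>0$.

*Step 2: maximizers exist.* At most $\Sigma/\iota(\sqrt c)$ of the $B_j$ are below $\sqrt c$. Hence $W\le u+C(1+\Sigma)$. On the set $\{G\ge0\}$ it follows that

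$$u\le C,\qquad \Sigma\le C,\qquad B_j\le C,\qquad \Pi_j^{-1}\le Cc^{-j/2}. \tag{8}$$

Under these bounds $W$ is continuous, and $G$ is upper semicontinuous, for coordinatewise convergence. So $J_*$ is finite and the maximizers form a non-empty compact set. Truncating a maximizer proves (i).

*Step 3: the phases of the maximizers form a countable compact set.* Define the phase
$$\theta=\log W+\sum_j\log(B_j/c)$$
whenever the series converges. At a maximizer put $p_j=\omega/(W\Pi_j)$, with $\Pi_0=1$, and $q_j=\sum_{i\ge j}p_i$. The derivative of $G$ with respect to $\log B_j$ is $1-q_j-B_j/c$. Therefore
$$B_j=\max\{1,\ c(1-q_j)\}.$$
By (8), $|\log(B_j/c)|\le Cc^{-j/2}$. Thus $\theta$ is continuous on the set of maximizers, and its range is compact.

The $B_j$ are non-decreasing and tend to $c$. Let $m$ be the number of them that equal one, so that $p_0=\dots=p_m$. Optimality in $u$ requires $W=c$ or $u=1$. Since $u/W=1-q_1$, these alternatives read

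$$p_m=\omega/c\qquad\text{or}\qquad q_{m+1}+(m+1/\omega)\,p_m=1 . \tag{9}$$

For $j>m$,

$$(p_{j-1},q_j)=\big(cp_j(1-p_j-q_{j+1}),\ p_j+q_{j+1}\big). \tag{10}$$

For $n\ge m$, the sequence $y_i=c^ip_{n+i}$, $i\ge0$, tends to $\tau=\omega e^{-\theta}c^{-n}$. By (10) it satisfies $0<y_i\le\tau$ and
$$y_i=\tau\prod_{l>i}\Big(1-\sum_{k\ge l}c^{-k}y_k\Big).$$
For complex $\tau$ in a small disc around zero, the right side is a contraction of the closed unit ball of $\ell^\infty$, uniformly in $\tau$. Its unique fixed point is analytic in $\tau$ and vanishes at $\tau=0$.

For large $n$, the pair $(p_n,q_{n+1})$ is therefore the value at $\tau$ of a fixed analytic function that vanishes at zero. The polynomial map (10) fixes the origin. So the same is true of $(p_m,q_{m+1})$, with a function that depends only on $n-m$. Neither equation in (9) holds at the origin. Hence, for each pair $(m,n)$, only countably many $\tau$ in the disc are possible. This proves the claim.

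We can now choose a closed arc $\mathcal A$ of positive length that contains no phase of a maximizer, modulo $\log c$.

*Step 4: the gap.* Suppose that (ii) fails for this arc. Then there are sequences of points $x\ge1$ with $\log x\in\mathcal A$, numbers $\epsilon>0$ with $\epsilon(1+\log x)\to0$, and paths in normal form with endpoints $x'\ge x$, such that
$$\log x-\text{cost}\ge J_*-\epsilon .$$
Extend each path by multipliers $c$. Since $G\le J_*$,
$$G\ge J_*-\epsilon,\qquad 0\le\log(x'/x)+\log(W/W_n)\le\epsilon .$$
The phase of the extended path is therefore within $\epsilon$ of $\log x$, modulo $\log c$. From $x'\ge\Pi_n$ and (8) we get $n\le C(1+\log x)$, so $n\epsilon\to0$.

Replacing all $B_j$ with $j>K$ by $c$ lowers $\log W$ by at most $Cc^{-K/2}$. Since the new value of $G$ is at most $J_*$,
$$\sum_{j>K}\iota(B_j)\le\epsilon+Cc^{-K/2}\qquad\text{for every }K\ge1 .$$
On the range (8) we have $\log^2(B/c)\le C\iota(B)$. Apply the Cauchy–Schwarz inequality on each interval $2^iK<j\le2^{i+1}K$ with $2^iK<n$, and sum over $i$. This gives
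$$\sum_{j>K}|\log(B_j/c)|\le C\sqrt{n\epsilon}+Cc^{-K/5}.$$
Along a subsequence the paths converge coordinatewise to a maximizer. By the last bound their phases converge to its phase. That phase then lies in $\mathcal A$, a contradiction. ∎

Now let the innovations be standard normal and let $\lambda\to0$. Put $j(t)=\log t-1+\delta/t$, so that $j(c)=0$ and $j'(c)>0$. For real $x$ with $t=2\lambda x$ near $c$, Laplace's method gives
$$\varphi(x+w)=\int_0^\infty\frac{(\delta+v)^{x+w}e^{-v/(2\lambda)}}{\sqrt{2\pi\lambda v}}\,dv=e^{xj(t)}\,t^w\sqrt{\frac{2t}{t-\delta}}\,\big(1+O(\lambda)\big),$$
uniformly in $t$ and in bounded complex $w$. It follows that $\kappa$ exists for small $\lambda$, and that

$$2\lambda\kappa=c+O(1/\kappa),\qquad \varphi(\kappa+w)=c^w+O(1/\kappa). \tag{11}$$

Let $\mu$ be the probability measure with density $(R^\kappa-(R-\omega)^\kappa)/g(\kappa)$ with respect to $P$.

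**Lemma 2** *As $\lambda\to0$ we have $E_\mu R^{1/2}=O(\kappa)$ and $\mu\{\log R\in\mathcal A'\}\to0$, where $\mathcal A'$ is the middle half of $\mathcal A$.*

**Proof.** Since $R\ge1$, the function $g$ is increasing on $(0,\kappa]$. By (11),
$$E_\mu R^{1/2}\le\frac{\kappa\omega\,ER^{\kappa-1/2}}{g(\kappa)}=\frac{\kappa\omega\,g(\kappa-\frac12)}{g(\kappa)\,(1-\varphi(\kappa-\frac12))}\le C\kappa .$$
In particular $\mu\{R>\kappa^3\}\to0$.

Write the stationary recursion as $R_t=\omega+(\delta+V_t)R_{t-1}$, with $R=R_0$ and $V_t$ distributed as $\lambda Z^2$. Take the path in Lemma 1(i) with $n=\lceil\log^2\kappa\rceil$. For bounded $v$ we have $P\{V\ge v\}\ge e^{-v/(2\lambda)}/(C\sqrt\kappa)$. By monotonicity of the recursion and (11),

$$g(\kappa)\ge\omega x_n^{\kappa-1}\prod_{j\le n}P\{V\ge v_j\}\ge\exp\big(\kappa J_*-C\log^3\kappa\big). \tag{12}$$

For the upper bound, put $\epsilon=\kappa^{-1/2}$ and $N=\lceil\kappa^{2/3}\rceil$. Let $\mathcal E$ be the event that $R_t\le1+\epsilon$ for some $-N\le t\le0$. The excess $Y_t=R_t-1$ satisfies
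$$Y_t=\delta Y_{t-1}+V_t(1+Y_{t-1}).$$
If $Y_{t-1}>\epsilon$, then $Y_t\le(\delta+2V_t/\epsilon)Y_{t-1}$. Take $r=\omega\epsilon/(8\lambda)$, which is of order $\sqrt\kappa$. Then $\|V\|_r\le2\lambda r=\omega\epsilon/4$. Minkowski's inequality and stationarity give $\|Y_t\|_r\le\epsilon$ and $\|\delta+2V/\epsilon\|_r\le1-\omega/2$. By Markov's inequality,
$$P(\mathcal E^c)\le(1-\omega/2)^{rN}\le\exp(-\kappa^{7/6}/C).$$
Hence $E[R^\kappa;R\le\kappa^3,\mathcal E^c]\to0$.

Put $R'=R/(1+\epsilon)$. On $\mathcal E$, start a path from 1 at a time when $R_t\le1+\epsilon$, and drive it by the subsequent $V_t$. It ends at or above $R'$. Thus $cI(R')/(2\lambda)$ is at most $\sum_{-N<t\le0}V_t/(2\lambda)$, a gamma variable of shape $N/2$. Consequently
$$E\Big[\exp\Big((1-\epsilon)\frac{cI(R')}{2\lambda}\Big);\mathcal E\Big]\le\epsilon^{-N/2}.$$

Now $R^\kappa=(1+\epsilon)^\kappa\exp(\kappa J(R')+\kappa I(R'))$, and $I(R')\le C\log\kappa$ when $R\le\kappa^3$. For large $\kappa$, $\log R\in\mathcal A'$ implies $\log R'\in\mathcal A$. The event $R'<1$ contributes at most $e^{\sqrt\kappa}$. By Lemma 1(ii) and (11),
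$$E\left[R^\kappa;\ R\le\kappa^3,\ \log R\in\mathcal A'\right]\le\exp\Big(\kappa J_*-\frac{\gamma\kappa}{1+3\log\kappa}+C\kappa^{3/4}\Big)+e^{\sqrt\kappa}+o(1).$$
By (12) and $J_*>0$, this is $o(g(\kappa))$. The density of $\mu$ is at most $R^\kappa/g(\kappa)$, and the claim follows. ∎

**Proof of Theorem 5.** By (11) and Rouché's theorem, for each fixed integer $k\ge1$ the equation $\varphi=1$ has a root $\kappa+w_k$ with
$$w_k=\frac{2\pi ik}{\log c}+O(1/\kappa).$$
As in the proof of Theorem 1, $\operatorname{Re}w_k>0$. With $y=-\log(1-\omega/R)$,
$$\frac{g(\kappa+w_k)}{g(\kappa)}=E_\mu\left[R^{w_k}\Big(1+\frac{1-e^{-w_ky}}{e^{\kappa y}-1}\Big)\right].$$
The fraction has modulus at most $|w_k|/\kappa$. Moreover $|R^{w_k}-R^{2\pi ik/\log c}|\le R^{C/\kappa}-1$. By Lemma 2 and Jensen's inequality, the $\mu$-expectation of this bound tends to zero. Therefore

$$\frac{g(\kappa+w_k)}{g(\kappa)}=E_\mu\exp\Big(\frac{2\pi ik\log R}{\log c}\Big)+o(1). \tag{13}$$

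Choose a real trigonometric polynomial $Q$ of period $\log c$ that has mean one and is negative outside $\mathcal A'$. Let $K$ be its degree. By Lemma 2, $\limsup E_\mu Q(\log R)\le0$. So the largest modulus of the expectations in (13), over $1\le k\le K$, stays bounded away from zero.

Thus for every small $\lambda$ there is a $k\le K$ with $g(\kappa+w_k)\ne0$. The function $\chi(\zeta)=2^{\zeta-1}\Gamma(\zeta+\frac12)/\sqrt\pi$ has no zeros. Hence $\kappa+w_k$ is a resonance, and $\beta_*\le2\operatorname{Re}w_k=O(\lambda)$. ∎

**Proof of Theorem 6.** Choose $x_0\in(\kappa,\kappa+1)$ so close to $\kappa$ that $2(x_0-\kappa)<\epsilon$ and
$$0<\rho:=\frac{\varphi(x_0)-1}{E(\lambda Z^2)^{x_0}}<1 .$$
Put $\pi_0=L^{-x_0}$ and let $L\to\infty$. A subscript $L$ refers to the contaminated model. We have
$$\varphi_L(\zeta)=(1-\pi_0)\varphi(\zeta)+L^{\zeta-x_0}E(\delta/L+\lambda Z^2)^\zeta .$$
So $\varphi_L\to\varphi$ on $(0,x_0)$. It follows that $\kappa_L\to\kappa$, and that Assumption 1 holds for large $L$.

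Locally uniformly in $w$,
$$\varphi_L(x_0+w/\log L)-1\to(\rho+e^w)\,E(\lambda Z^2)^{x_0}.$$
By Hurwitz's theorem there are non-real roots $\zeta_L=x_0+(\log\rho+i\pi+o(1))/\log L$. At these roots
$$\chi_L(\zeta_L)=\chi(\zeta_L)(1-\pi_0+L^{\zeta_L-x_0})\to\chi(x_0)(1-\rho)\ne0 .$$

Fix $x_1$ with $\max(0,x_0-1)<x_1<\kappa$. Since $\varphi_L(x_1)\to\varphi(x_1)<1$, the moments $ER_L^{x_1}$ are bounded. The $g_L$ are therefore uniformly bounded, and hence equicontinuous, in a complex neighborhood of $x_0$. The $R_L$ are tight, so $g_L(x_0)$ is bounded away from zero. Thus $g_L(\zeta_L)\ne0$ for large $L$, and $\zeta_L$ is a resonance with $2(\operatorname{Re}\zeta_L-\kappa_L)<\epsilon$. ∎

For the results of Section 3, put $Y_t=\alpha\log(X_t^+/s)$. Let $\xi_t=(1,Y_t,Y_t^2/2)'$ if $X_t>s$, and $\xi_t=0$ otherwise. If $(U_0,U_1,U_2)'$ is any positive multiple of $\sum_t\xi_t$, then
$$\alpha w_1=U_1/U_0,\qquad \alpha z=h(U):=U_2/U_1-U_1/U_0 .$$
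We have $E\xi_0/\bar F(s)\to(1,1,1)'$. At this point the two gradients are $e_1=(-1,1,0)'$ and $e_2=(1,-2,1)'$.

**Lemma 3** *Let Assumption 1 hold, and put $\Sigma_\ell(s)=\operatorname{Cov}(\xi_1+\dots+\xi_\ell)/(\ell\bar F(s))$. Let $s\to\infty$ with $\ell\bar F(s)\to0$. Then $\Sigma_\ell(s)$ is bounded. For $i=1,2$, the quantity $e_i'\Sigma_\ell(s)e_i$ tends to 1 if $\ell=1$, and to $D\in(1,\infty)$ if $\ell\to\infty$.*

**Proof.** By Theorem 1 and the independence of $\sigma_t$ and $Z_t$, the tails of $\sigma_t$ and $|X_t|$ are $O(x^{-\alpha})$. For $t\ge1$, $\sigma_t^2$ is the sum of $A_1\cdots A_{t-1}\sigma_1^2$ and a non-negative function of $Z_1,\dots,Z_{t-1}$. If $X_t>x'$, one of the two corresponding parts of $X_t^2$ exceeds $x'^2/2$. The second part is independent of $X_0$. For the first part use Markov's inequality with exponent $\kappa/2$, together with
$$E[\sigma_1^\kappa;X_0>x]\le C\int_0^\infty v^{\kappa-1}\max(v,x)^{-\alpha}\,dv\le Cx^{-\kappa}.$$
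With $\rho=\varphi(\kappa/2)<1$ this gives

$$P\{X_0>x,X_t>x'\}\le C\left[(xx')^{-\alpha}+\rho^t(xx')^{-\alpha/2}\right]. \tag{14}$$

On integrating, $\|\operatorname{Cov}(\xi_0,\xi_t)\|/\bar F(s)\le C(\bar F(s)+\rho^t)$.

By the joint regular variation of GARCH(1,1) (Mikosch and Stărică 2000),
$$\frac{P\{Y_0>y,Y_t>y'\}}{\bar F(s)}\to\frac{E\min\{e^{-y}(Z_0^+)^\alpha,\ e^{-y'}(Z_t^+)^\alpha(A_0\cdots A_{t-1})^\kappa\}}{\chi(\kappa)}.$$
Equivalently, given $X_0>s$, the pair $(Y_0,Y_t)$ converges in law to $(Y,Y+L_t)$, where $Y$ is standard exponential and independent of $L_t\in[-\infty,\infty)$. By (14), the product moments of $\xi_0$ and $\xi_t$ converge as well.

The vectors $e_1$ and $e_2$ correspond to the polynomials $Q(y)=y-1$ and $Q(y)=1-2y+y^2/2$. Up to sign these are Laguerre polynomials. Each has norm one, and is orthogonal to all polynomials of lower degree, in $L^2(e^{-y}dy)$. Since $Q(y+l)-Q(y)$ has lower degree than $Q$,
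$$\int_{\max(0,-l)}^\infty Q(y)Q(y+l)e^{-y}\,dy=\min(1,e^l).$$
For $l\ge0$ this is the orthogonality just stated, and for $l<0$ it follows by substitution.

For both vectors, the normalized variance therefore tends to one, and the normalized covariance at lag $t$ tends to $E\min(1,e^{L_t})\in(0,C\rho^t]$. Summing over the lags, by dominated convergence, gives $1+2\sum_tE\min(1,e^{L_t})=D$. ∎

The remaining proofs use the following fact (Lindner 2009, Theorem 8). A stationary GARCH process is $\beta$-mixing at a geometric rate if its innovations have some finite moment and a density that is positive near zero.

We may also replace $X_t$ by $\min(X_t,n^{2/\alpha})$. This changes the sample with probability $O(1/n)$. It changes the first and second moments of the block sums below by $O(n^{-2}\log^Cn)$, which is negligible. After the replacement, $\|\xi_t\|\le C\log^2n$.

**Proof of Theorem 7.** Divide the sample into blocks of length $\lceil\log^3n\rceil$, separated by gaps of length $\lceil\log^2n\rceil$. By geometric mixing, the joint law of the blocks is within $o(1)$, in total variation, of that of independent copies. The same holds for the gaps.

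Normalize the centered sums by $\sqrt{n\bar F(s_n)}$. By Lemma 3, the independent gaps contribute a variance $O(1/\log n)$. The normalized block sums tend to zero uniformly, so the Lindeberg condition holds. Lemma 3 gives tightness of the vector of sums, and the limiting variance $D$ in the directions $e_1$ and $e_2$. The delta method completes the proof. ∎

**Proof of Corollary 2.** We have
$$\bar w_1(s)=\frac{\int_0^\infty\bar F(se^y)\,dy}{\bar F(s)},\qquad \bar w_2(s)=\frac{\int_0^\infty y\bar F(se^y)\,dy}{\int_0^\infty\bar F(se^y)\,dy}.$$
Inserting (1) with $\beta=2$ gives the two asymptotic relations in (i). The function $B^2s^{-4}+Ds^\alpha/(\alpha^2an)$ is minimal at

$$s^{\alpha+4}=4\alpha aB^2n/D . \tag{15}$$

Its ratio to the minimum depends only on the ratio of $s$ to the minimizer, and tends to one only if that ratio does. Taking $B=2b/(\alpha(\alpha+2))$ proves (i).

In case (ii), a term $x^{-\gamma}(\log x)^d$ in the bracket of (3) contributes $-\gamma s^{-\gamma}(\log s)^d/(\alpha(\alpha+\gamma))$ to the bias, up to terms of lower order. The bias is therefore
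$$s^{-\beta_*}(\log s)^d\,(Q(\log s)+o(1)),$$
where $Q$ is a non-zero real trigonometric sum without constant term. Such a sum has positive upper limit and negative lower limit. The bias is continuous, so it has arbitrarily large zeros. Choose zeros $s_n'\to\infty$ with $s_n'/s_n\to0$. The ratio of the AMSEs is at most $(s_n'/s_n)^\alpha\to0$. ∎

**Proof of Theorem 8.** Put $D_\ell=1$ if $\ell=1$, and $D_\ell=D$ otherwise. Write $m=n_1\bar F(s)$. Let $\mathcal S$ be the set of grid points with $s\ge N_n$ and $m\ge N_n/2$. It has $O(\log^2n)$ elements. Uniformly on $\mathcal S$ we have $\ell\bar F(s)\to0$, and $m$ exceeds every power of $\log n$.

The components of the block sums of $\xi_t$, and their pairwise products, are bounded by $\log^Cn$. They vanish outside an event of probability at most $\ell\bar F(s)$. For blocks more than $\log^2n$ apart, their covariances are smaller than any power of $1/n$. Their averages over the sample therefore have variance at most $\bar F(s)\log^Cn/n$.

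Divide these averages by $\ell\bar F(s)$. By Chebyshev's inequality and a union bound, they then differ from their expectations by

$$O_P\Big(\log^Cn\big/\sqrt{n\bar F(s)}\Big)=o_P(m^{-1/2}), \tag{16}$$

uniformly on $\mathcal S$. The equality holds because $n/n_1$ grows like a power of $n$. By (16) and the monotonicity of $\bar F_n$, with probability tending to one the search grid is contained in $\mathcal S$ and contains all its points with $m\ge2N_n$.

Let $U^*$ be the average of the $\xi_t$ over a resample, divided by $\bar F(s)$, and let $\bar U=E^*U^*$. The resampled blocks are independent and bounded. By (16) and Lemma 3, uniformly on $\mathcal S$,
$$\bar U=(1,1,1)'+o_P(1),\qquad h(\bar U)=\alpha\bar z(s)+o_P(m^{-1/2}),$$
$$m\operatorname{Cov}^*(U^*)=\Sigma_\ell(s)+o_P(1),\qquad E^*\|U^*-\bar U\|^4=O_P(m^{-2}).$$

On every resample $|z^*|\le C\log n$, and $h$ is smooth near $(1,1,1)'$. Hence
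$$\left|\alpha z^*-h(\bar U)-\nabla h(\bar U)'(U^*-\bar U)\right|\le C\log n\,\|U^*-\bar U\|^2 .$$
The root mean square of the right side is $O_P(\log n/m)=o_P(m^{-1/2})$. Therefore, uniformly on $\mathcal S$,
$$E^*[z^*(s)^2]=(1+o_P(1))\left[\bar z(s)^2+\frac{D_\ell\,s^\alpha}{\alpha^2an_1}\right].$$

By Theorem 2 there is no resonance, so Corollary 2(i) applies. The ratio of neighboring grid points tends to one. Using (15) with $B=4b/(\alpha(\alpha+2)^2)$, we get
$$\tilde s^{\,\alpha+4}=(1+o_P(1))\Big(\frac2{\alpha+2}\Big)^2\,\frac{n_1}n\,\frac D{D_\ell}\ \bar s_n^{\,\alpha+4}.$$

In particular $\tilde s$ is of exact order $n_1^{1/(\alpha+4)}$. By (16) and Corollary 2(i), $\hat\alpha-\alpha=O_P(n_1^{-2/(\alpha+4)})=o_P(1/\log n)$. So $\hat\alpha$ may be replaced by $\alpha$ in the definition of $\hat s_n$. This gives $\hat s_n/\bar s_n\to(D/D_\ell)^{1/(\alpha+4)}$ in probability. ∎

## References

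Baek, C., V. Pipiras, H. Wendt and P. Abry (2009). Second order properties of distribution tails and estimation of tail exponents in random difference equations. *Extremes* 12.

Belzile, L. R. and A. C. Davison (2026). Choosing the threshold in extreme value analysis. arXiv:2606.28540.

Berenhaut, K. S. and R. Lund (2001). Geometric renewal convergence rates from hazard rates. *Journal of Applied Probability* 38.

Buraczewski, D., E. Damek and T. Przebinda (2015). On the rate of convergence in the Kesten renewal theorem. *Electronic Journal of Probability* 20.

Carlstein, E. (1986). The use of subseries values for estimating the variance of a general statistic from a stationary sequence. *Annals of Statistics* 14.

Danielsson, J., L. de Haan, L. Peng and C. G. de Vries (2001). Using a bootstrap method to choose the sample fraction in tail index estimation. *Journal of Multivariate Analysis* 76.

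Danielsson, J. and C. G. de Vries (1998). Beyond the sample: extreme quantile and probability estimation. Tinbergen Institute discussion paper.

de Calan, C., J. M. Luck, T. M. Nieuwenhuizen and D. Petritis (1985). On the distribution of a random variable occurring in 1D disordered systems. *Journal of Physics A* 18.

de Haan, L., C. Mercadier and C. Zhou (2016). Adapting extreme value statistics to financial time series: dealing with bias and serial dependence. *Finance and Stochastics* 20.

de Haan, L., S. I. Resnick, H. Rootzén and C. G. de Vries (1989). Extremal behaviour of solutions to a stochastic difference equation with applications to ARCH processes. *Stochastic Processes and their Applications* 32.

de Haan, L. and U. Stadtmüller (1996). Generalized regular variation of second order. *Journal of the Australian Mathematical Society, Series A* 61.

Drees, H. (2000). Weighted approximations of tail processes for β-mixing random variables. *Annals of Applied Probability* 10.

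Drees, H. (2003). Extreme quantile estimation for dependent data, with applications to finance. *Bernoulli* 9.

Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley.

Goldie, C. M. (1991). Implicit renewal theory and tails of solutions of random equations. *Annals of Applied Probability* 1.

Hall, P. (1990). Using the bootstrap to estimate mean squared error and select smoothing parameter in nonparametric problems. *Journal of Multivariate Analysis* 32.

Jögi, P., D. Sornette and M. Blank (1998). Fine structure and complex exponents in power-law distributions from random maps. *Physical Review E* 57.

Kesten, H. (1973). Random difference equations and renewal theory for products of random matrices. *Acta Mathematica* 131.

Kulik, R., P. Soulier and O. Wintenberger (2019). The tail empirical process of regularly varying functions of geometrically ergodic Markov chains. *Stochastic Processes and their Applications* 129.

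Lindner, A. M. (2009). Stationarity, mixing, distributional properties and moments of GARCH(p,q)-processes. In *Handbook of Financial Time Series*. Springer.

Mikosch, T. and C. Stărică (2000). Limit theory for the sample autocorrelations and extremes of a GARCH(1,1) process. *Annals of Statistics* 28.
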